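# A JACOBI THEOREM AND A PRIORI SECOND ORDER CONDITIONS FOR REGULARIZED NONLINEAR PARABOLIC BOUNDARY CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

GOLDBERG and TRÖLTZSCH /9/ derived quadratic growth for a nonlinear parabolic boundary control problem from a second order condition. That condition is a hypothesis on the unknown solution, and it has remained one in the later theory. In this paper we deduce it, on the critical cone and after an initial time interval, from optimality itself. We need a positive control cost, a condition on the state constraints at intermediate times, and a small piece of the boundary on which the control acts for a short time away from its bounds. The nonlinearity may be large and non-monotone.

Let $D\subset R^n$, $n\ge1$, be a bounded connected domain with $C^\infty$-boundary $\Gamma$. We put $\Sigma_s=(0,s)\times\Gamma$ and $\Sigma=\Sigma_T$. The norm of $L_2(E)$ is written $\|\cdot\|_E$, and the index $\Sigma$ is omitted. The data are numbers $T>0$, $\mu>0$, $u_1<u_2$, $t_i\in(0,T]$, $c_i$, and functions $\varphi\in C(\bar D)$, $q,f_i\in L_\infty(D)$, $i=1,\dots,k$. The case $k=0$ is allowed. Further,
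$$b(t,r,x,u)=b_1(t,r,x)+b_2(t,r,x)u .$$
The $b_j$ are measurable in $(t,r)$ and of class $C^2$ in $x$. For bounded $x$, they and their first two $x$-derivatives are bounded and continuous in $x$, uniformly in $(t,r)$. We often suppress $(t,r)$.

The **problem (P)** is to minimize
$$F(u)=\tfrac12\|w(T)-q\|_D^2+\tfrac\mu2\|u\|^2$$
subject to
$$w_t=\Delta w-w\ \text{ in } D,\qquad w(0)=\varphi,\qquad \partial w/\partial n=b(t,r,w,u)\ \text{ on }\Gamma, \tag{1.1}$$
$$u\in U_{ad}=\{u_1\le u\le u_2\text{ a.e. on }\Sigma\},\qquad G_i(u):=\int_Df_i\,w(t_i)\,dr\le c_i .$$

We assume throughout:

**(A1)** For each $u\in U_{ad}$, (1.1) has a solution on $[0,T]$, and these solutions are uniformly bounded.

**(A2)** For $t<T$, no non-zero function in $\operatorname{span}\{f_i: t_i=t\}$ is real analytic in $D$.

(A2) is void if $k=0$ or if all $t_i=T$. It holds whenever the $f_i$ vanish on a common set of positive measure, as they do for local temperature averages.

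Let $u_o$ be a control with state $w_o$. A **window** of $u_o$ is a set $(s_0,s_0+\ell)\times\gamma$, with $\gamma\subset\Gamma$ relatively open and non-empty, on which
$$u_1+\varepsilon\le u_o\le u_2-\varepsilon,\qquad |b_2(w_o)|\ge\varepsilon\qquad\text{a.e.} \tag{1.2}$$
for some $\varepsilon>0$. We always take $\ell$ so small that $(s_0,s_0+\ell]$ contains neither $T$ nor any $t_i$.

Our main result (theorem 3 and its corollary) is the following. Suppose that $u_o$ has a window and is optimal among the feasible controls in an $L_2$-ball around $u_o$. Then for $0<s\le\ell$
$$F(u)-F(u_o)\ge\tfrac12e^{-C/s}\|u-u_o\|^2 \tag{1.3}$$
holds for all feasible $u$ in the same ball which agree with $u_o$ up to the time $s_0+s$. The second order condition holds for the corresponding critical directions. The constant $C$ depends only on the data, the window and $\varepsilon$, and not on $u_o$ or the ball. Thus a global solution of this non-convex problem has, beyond any window, a unique optimal continuation, and the growth there is global.

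Section 5 shows that the initial interval cannot be dropped in general. For $k=0$ we prove there that, for almost every $q$, all local solutions have quadratic growth on the whole of $[0,T]$. Section 6 gives an error estimate for $k=0$.

## 2. The reduced programming problem and first order conditions

For an interval $I$ let $W(I)=L_2(I,H^1(D))\cap H^1(I,H^1(D)^*)$. A *forward solution* is a weak solution $v\in W(I)$ of $v_t=\Delta v-v$ with Neumann datum $\partial_nv\in L_2(I\times\Gamma)$. For a *backward solution* the equation is $-\pi_t=\Delta\pi-\pi$. We use three standard facts and their time reversals. For the first two see /15/.

**(L1)** If $\partial_nv=av+h$ and $|a|\le M$, then $\|v\|_{W(0,s)}\le C(\|v(0)\|_D+\|h\|_{\Sigma_s})$, with $C$ independent of $a$ and of $s\le T$. The trace map $W(I)\to L_2(I\times\Gamma)$ is compact.

**(L2)** If in addition $v(0)$ and $h$ are bounded, then $\|v\|_\infty\le C(\|v(0)\|_\infty+\|h\|_\infty)$, and $v$ is continuous on $(0,T]\times\bar D$.

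**(L3)** Let $B'\Subset B$ be balls, and let $V\in L_1((0,s)\times B)$ solve $V_t=\Delta V-V$, where $s\le T$. Then $V(s)$ extends holomorphically to a complex neighbourhood of $\bar B'$ which is independent of $s$. It is bounded there by $e^{C/s}\|V\|_{L_1}$.

To see (L3), multiply $V$ by a cut-off function and represent it by the fundamental solution. At a complex point $r$ the Gaussian factor has modulus $\exp((|\operatorname{Im}r|^2-|\operatorname{Re}r-r'|^2)/4\tau)$. Wherever the cut-off varies, we may arrange that either $\tau\ge s/2$ or $|\operatorname{Re}r-r'|\ge c\ge2|\operatorname{Im}r|$. In particular, a backward solution is real analytic in $D$ at the left end of its interval.

By (A1) we may cut off $b$ for large $|x|$. Then $F$ and $G=(G_1,\dots,G_k)$ are of class $C^2$ on $L_\infty(\Sigma)$. Since $b$ is affine in $u$, weak convergence in $U_{ad}$ implies uniform convergence of the states (/9/, /15/).

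For $y\in R^k$ put $\Lambda_ty=\sum_{t_i=t}y_if_i$. Let $Y$ be the orthogonal complement of $\bigcap_t\ker\Lambda_t$. Then $G$ takes values in $Y$, and the state constraints read
$$G(u)\in K:=\{\eta\in Y:\ \eta_i\le c_i,\ i=1,\dots,k\}.$$

Let $u\in U_{ad}$, $\lambda\ge0$, $y\in Y$. The *adjoint state* $p$ of $(u,\lambda,y)$ is a backward solution between the times $t_i$, with
$$\partial_np=b_x(w,u)p,\qquad p(T)=\lambda(w(T)-q)+\Lambda_Ty,\qquad p(t-)-p(t+)=\Lambda_ty\quad(0<t<T).$$
It satisfies
$$(\lambda F+y\cdot G)'(u)z=\int_\Sigma(\lambda\mu u+b_2(w)p)z,\qquad \|p\|_\infty\le C(\lambda+|y|). \tag{2.1}$$

We need the Fritz John rule in the following form. Let $J$ be of class $C^1$ on $L_\infty(\Sigma)$, and let $\hat u$ minimize $J$ over the feasible controls with $\|u-u_o\|\le R$. Then there are $\lambda,\nu\ge0$ and $y\in Y$, not all zero, such that $y$ is an outer normal to $K$ at $G(\hat u)$, $\nu=0$ if $\|\hat u-u_o\|<R$, and
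$$(\lambda J+y\cdot G)'(\hat u)(u-\hat u)+\nu\int_\Sigma(\hat u-u_o)(u-\hat u)\ge0\qquad\forall u\in U_{ad}. \tag{2.2}$$
This is /7/, thm. 6.1.1, applied to the equation $G(u)-\eta=0$ on $U_{ad}\times K$. Inserting $u=u_o\in U_{ad}$ shows that $(\lambda,y)\ne0$. We may therefore normalize $\lambda+|y|=1$.

Suppose that the rule holds for $J=F$ at $\hat u=u_o$ with multipliers $(1,y_o)$. We then call $y_o$ a *Lagrange multiplier*. Let $p_o$ be the adjoint state of $(u_o,1,y_o)$, and put $d=\mu u_o+b_2(w_o)p_o$. Then
$$d\,(u-u_o)\ge0\quad\text{a.e., for all }u\in[u_1,u_2]. \tag{2.3}$$
The second derivative of the Lagrange function $F+y_o\cdot G$ at $u_o$ is
$$Q(z)=\|v(T)\|_D^2+\int_\Sigma\big(\mu z^2+p_ob_{xx}v^2+2p_ob_{xu}vz\big).$$
Here $v$ is the forward solution with $v(0)=0$ and $\partial_nv=b_xv+b_2z$, and all coefficients are taken at $(w_o,u_o)$. The form $Q$ is continuous on $L_2(\Sigma)$.

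The *critical cone* $\mathcal C$ consists of all $z\in L_2(\Sigma)$ with
$$z\ge0\text{ where }u_o=u_1,\quad z\le0\text{ where }u_o=u_2,\quad G_i'(u_o)z\le0\text{ if }G_i(u_o)=c_i,\quad F'(u_o)z=0 .$$
Given the other conditions, the last one is equivalent to $dz=0$ a.e. together with $y_o\cdot G'(u_o)z=0$.

## 3. Unique continuation for the optimality system

The difference of two solutions of the optimality system consists of a forward solution $v$ and a backward solution $\pi$ with
$$|\partial_nv|+|\partial_n\pi|\le M(|v|+|\pi|)\quad\text{a.e. on the boundary.} \tag{3.1}$$
We shall show that such a pair is determined by its value at one instant.

Convex exponential weights in time were used for backward uniqueness by LIONS and MALGRANGE /10/. The method was carried over to forward-backward systems by CANNARSA and TESSITORE /3/, for control problems with linear boundary conditions, and by BRIANI and CARDALIAGUET /2/, for mean field games. In (3.1) the coupling acts through the boundary in both directions, and its coefficients have no regularity in time. The usual trace inequality is too weak to absorb it. We use instead the bound (3.3) below. Its exponent is known from TATARU /14/, and we include a short proof.

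Let $e_j$ be an orthonormal basis of Neumann eigenfunctions of $-\Delta+1$, with eigenvalues $\kappa_j\ge1$.

**Lemma 1:** For $\sigma\ge1$ and $v=\sum v_je_j\in H^1(D)$,
$$\|v\|_\Gamma^2\le C\sigma^{-1/12}\sum_j\big(|\kappa_j-\sigma|+\sqrt\sigma\big)v_j^2 .$$

*Proof:* Let $\psi''+a\psi=h$ on $(0,\delta)$ and $\psi'(0)=0$. We claim that, uniformly in $a\in R$,
$$\psi(0)^2\le C\big(\delta^{-1}\|\psi\|^2_{(0,\delta)}+\delta^3\|h\|^2_{(0,\delta)}\big). \tag{3.2}$$
By scaling we may take $\delta=1$. If $a\ge0$, variation of constants gives $|\psi(\xi)-\psi(0)\cos\sqrt a\,\xi|\le\|h\|_{(0,1)}$, and the $L_2(0,1)$-norms of these cosines are bounded away from zero. If $a<0$, testing with $(1-\xi)^2\psi$ bounds the $L_2$-norm of $((1-\xi)\psi)'$ by $C(\|\psi\|_{(0,1)}+\|h\|_{(0,1)})$. In both cases (3.2) follows.

Now let $m\ge1$ be an integer, and let $v$ with $\|v\|_D=1$ lie in the span $E_m$ of the $e_j$ with $m^2\le\kappa_j<(m+1)^2$. Then
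$$\|(\Delta-1+m^2)v\|_D\le3m,\qquad\|v\|_{H^1}\le2m,\qquad\|v\|_{H^2}\le Cm^2 .$$
Let $\xi\in(0,\delta_0)$ be the distance to $\Gamma$. In normal coordinates $\Delta=\partial_\xi^2+\Delta_\Gamma+\xi P_2+P_1$, where $P_j$ has order $j$ and bounded coefficients. Hence
$$\|v_{\xi\xi}+(\Delta_\Gamma-1+m^2)v\|_{\Gamma\times(0,\delta)}\le C(m+\delta m^2).$$
We expand in eigenfunctions of $\Delta_\Gamma$, apply (3.2) to each coefficient, and choose $\delta=\delta_0m^{-2/3}$. This yields
$$\|v\|_\Gamma^2\le C(\delta^{-1}+\delta^3m^2+\delta^5m^4)\le Cm^{2/3}. \tag{3.3}$$

Put $\rho=\sqrt\sigma$. For $e_j\in E_m$ we have $|\kappa_j-\sigma|+\rho\ge c(m+\rho)(1+|m-\rho|)$. Since $m+\rho\ge\max(m,\rho,1+|m-\rho|)$,
$$\sum_m\frac{m^{2/3}}{(m+\rho)(1+|m-\rho|)}\le\rho^{-1/6}\sum_m(1+|m-\rho|)^{-7/6}\le C\sigma^{-1/12}.$$
For general $v$, decompose along the $E_m$ and use (3.3) and the Cauchy-Schwarz inequality. #

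**Theorem 1:** Let a forward solution $v$ and a backward solution $\pi$ on a compact interval $I$ satisfy (3.1). If $v(\tau)=\pi(\tau)=0$ for some $\tau\in I$, then $v=\pi=0$ on $I$.

*Proof:* Reversal of time interchanges $v$ and $\pi$, so it suffices to treat $I=[0,\tau]$. For $\lambda\ge1$ put $\Phi(t)=\lambda(t+t^2/2)$ and $X=e^\Phi(v,\pi)$. Each Fourier coefficient $x$ of $X$ solves
$$x'+\beta x=h,\qquad x(\tau)=0,\qquad\beta=\pm\kappa_j-\Phi'.$$
For the first component the sign is $+$ and $h=e^\Phi(\partial_nv,e_j)_\Gamma$. For the second the sign is $-$ and $h=-e^\Phi(\partial_n\pi,e_j)_\Gamma$.

Let $\varrho=(\beta^2+\lambda)^{1/2}$. Then $(\beta/\varrho)'=-\lambda^2/\varrho^3$, and with $a=\lambda/\varrho^2$,
$$\frac{\beta^2}{\varrho}+\frac{\lambda^2}{2\varrho^3}=\varrho\Big(1-a+\frac{a^2}2\Big)\ge\frac\varrho2 .$$
Multiplying the equation by $\beta x/\varrho$ and integrating, we obtain
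$$\int_0^\tau\varrho x^2\,dt\le x(0)^2+2\int_0^\tau h\,\frac\beta\varrho\,x\,dt. \tag{3.4}$$

Let $Z(t)=\sum\varrho x^2$, summed over the coefficients of both components. This function is integrable, because $X\in L_2(I,H^1(D))^2$. Let $\tilde X$ be the pair with coefficients $\beta x/\varrho$. We apply lemma 1 with $\sigma=\Phi'(t)\in[\lambda,(1+\tau)\lambda]$. Since $|\kappa_j-\sigma|\le|\beta|\le\varrho$ for both signs,
$$\|X(t)\|_\Gamma^2+\|\tilde X(t)\|_\Gamma^2\le C\lambda^{-1/12}Z(t).$$
Summing (3.4) and using (3.1) therefore gives
$$\int_0^\tau Z\,dt\le\|X(0)\|_D^2+CM\lambda^{-1/12}\int_0^\tau Z\,dt .$$
For large $\lambda$ the last term is absorbed. As $\varrho\ge\sqrt\lambda$ and $\Phi\ge\Phi(0)=0$, we arrive at
$$\sqrt\lambda\int_0^\tau\big(\|v\|_D^2+\|\pi\|_D^2\big)dt\le2\big(\|v(0)\|_D^2+\|\pi(0)\|_D^2\big).$$
Let $\lambda\to\infty$. #

Next we include the end conditions. Let $\mathcal S(M)$ be the set of triples $(v,\pi,\eta)$ such that $\eta\in Y$, $v$ is a forward solution on $(0,T)$, $\pi$ is a backward solution between the $t_i$, (3.1) holds, and
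$$v(0)=0,\qquad\pi(T)=v(T)+\Lambda_T\eta,\qquad\pi(t-)-\pi(t+)=\Lambda_t\eta\quad(0<t<T).$$
We write $\mathcal N=\|v\|+\|\pi\|+|\eta|$. By (L1), the $W$-norms of $v$ and of the pieces of $\pi$ are at most $C\mathcal N$.

**Theorem 2:** For every $M$ and every ball $\omega\subset D$ there is a $C$ such that
$$\mathcal N\le C\|\pi(0)\|_\omega\qquad\text{for all }(v,\pi,\eta)\in\mathcal S(M).$$

*Proof:* Otherwise there is a sequence with $\mathcal N=1$ and $\|\pi(0)\|_\omega\to0$. Along a subsequence the functions converge weakly in $W$, the Neumann data weakly in $L_2(\Sigma)$, and the traces and the vectors $\eta$ strongly. Inequality (3.1) survives in the limit, as one sees by integrating it over an arbitrary measurable set. The limit $(v,\pi,\eta)\in\mathcal S(M)$ thus has $\mathcal N=1$ and $\pi(0)=0$ on $\omega$.

By analyticity, $\pi(0)=0$ in $D$. By theorem 1, $v$ and $\pi$ vanish up to the first time $t$ in $\{t_1,\dots,t_k,T\}$. If $t<T$, then $\Lambda_t\eta=-\pi(t+)$ is analytic, hence zero by (A2), and theorem 1 applies on the next interval. After finitely many steps we have $v=\pi=0$ and $\Lambda_t\eta=0$ for all $t\le T$. Since $\eta\in Y$, also $\eta=0$. This contradicts $\mathcal N=1$. #

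Finally, $\pi(0)$ is estimated by Cauchy data on $O_s=(0,s)\times\gamma$. Estimates of this type are classical, but we need the dependence on $s$.

**Lemma 2:** There are a ball $\omega\subset D$, $\theta\in(0,1)$ and $C$, depending only on $D,\gamma,T$, such that every backward solution on $(0,s)$, $s\le T$, satisfies
$$\|\pi(0)\|_\omega\le e^{C/s}\,\delta^\theta\big(\delta+\|\pi\|_{(0,s)\times D}\big)^{1-\theta},\qquad\delta:=\|\pi\|_{O_s}+\|\partial_n\pi\|_{O_s}.$$

*Proof:* We reverse time, so that $\pi(s)$ is to be estimated. Choose a ball $B$ centred on $\gamma$ with $B\cap\Gamma\subset\gamma$, and balls $\omega\Subset B\cap D$ and $\omega'\Subset B\setminus\bar D$. Extend $\pi$ by zero. In $(0,s)\times B$, the distribution $(\partial_t-\Delta+1)\pi$ is given by
$$\zeta\mapsto\int_{O_s}(\zeta\,\partial_n\pi-\pi\,\partial_n\zeta).$$
Let $S$ be the convolution of this functional with the fundamental solution. The latter and its gradient are integrable in space-time, and bounded at positive spatial distance from the pole. Hence $\|S\|_{L_1}\le C\delta$, and $|S|\le C\delta$ on $(0,s]\times(\omega\cup\omega')$.

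Now (L3) applies to $V=\pi-S$, with $B'\supset\omega\cup\omega'$. The extension of $V(s)$ is bounded by $e^{C/s}(\delta+\|\pi\|_{(0,s)\times D})$, and $|V(s)|\le C\delta$ on $\omega'$. Apply the two-constants theorem on the complex lines joining the centre of $\omega'$ to the points of $\omega$. It gives the asserted bound for $V(s)$ on $\omega$, and hence for $\pi(s)$. #

## 4. Sufficient second order conditions as a consequence of optimality

The conditions of /9/ were extended to pointwise state constraints by RAYMOND and TRÖLTZSCH /11/; see CASAS, MATEOS and RÖSCH /5/ for recent work. CASAS and TRÖLTZSCH /6/ showed for a broad class of regularized problems that positivity on the critical cone yields growth in an $L_2$-neighbourhood. All these papers assume the positivity. For elliptic problems there are numerical tests (RÖSCH and WACHSMUTH /12/) and explicit sufficient criteria (/1/, /8/), which a given solution may or may not meet.

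The idea that a minimizer becomes non-degenerate when an initial arc is removed is Jacobi's. For ordinary differential equations see CAROFF and FRANKOWSKA /4/. The closest result for partial differential equations known to us is in /2/: minimizers of potential mean field games are unique and linearly stable on later subintervals. There the control is unconstrained and acts everywhere, and the conclusion is qualitative. The next theorem covers constrained control in a nonlinear boundary condition. It gives an a priori constant, valid on the whole ball of optimality.

**Theorem 3:** Assume (A1), (A2) and $\mu>0$. Let $u_o$ minimize $F$ over the feasible controls with $\|u-u_o\|\le R$, $R>0$, and let $(0,\ell)\times\gamma$ be a window of $u_o$. Then $u_o$ has a unique Lagrange multiplier $y_o\in Y$. Moreover, there is a $C_0$ such that for $0<s\le\ell$ and $\alpha=e^{-C_0/s}$
$$F(u)-F(u_o)+\tfrac12\|u-u_o\|_{\Sigma_s}^2\ge\tfrac\alpha2\|u-u_o\|^2 \tag{4.1}$$
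for all feasible $u$ with $\|u-u_o\|\le R$, and
$$Q(z)+\|z\|_{\Sigma_s}^2\ge\alpha\|z\|^2\qquad\forall z\in\mathcal C. \tag{4.2}$$
The constant $C_0$ depends only on $\gamma,\ell,\varepsilon$ and the data of (P), and on $\varphi$ only through the bound in (A1).

*Proof:* The constants $c,C$ below have the same dependence as $C_0$. They do not depend on $u_o$, $R$, $s$ or $\alpha$. Let $\omega$ and $\theta$ be taken from lemma 2.

*Step 1: the multiplier.* Let $p$ be the adjoint state of any triple $(u,\lambda,y)$, and let $p^y$ be that of $(u,0,y)$. Then $|p-p^y|\le C\lambda$ and $(0,p^y,y)\in\mathcal S(C)$. By theorem 2,
$$|y|\le C(\|p(0)\|_\omega+\lambda). \tag{4.3}$$
Take Fritz John multipliers for $u_o$ with $\lambda+|y|=1$. On the window $\lambda\mu u_o+b_2p=0$, so $|p|+|\partial_np|\le C\lambda$ there. Lemma 2 and (4.3) yield $1\le C\lambda^\theta$. After division by $\lambda$ we have a Lagrange multiplier $y_o$ with $|y_o|+\|p_o\|_\infty\le C$.

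Suppose that $\eta\in Y$ and $\eta\cdot G'(u_o)z=0$ for all $z\in L_\infty(O_\ell)$. Then the adjoint state of $(u_o,0,\eta)$ has zero Cauchy data on $O_\ell$, and lemma 2 and (4.3) give $\eta=0$. Hence $y_o$ is unique, and there is a linear map
$$E:Y\to L_\infty(O_\ell)\quad\text{with}\quad G'(u_o)E=\mathrm{id}. \tag{4.4}$$

*Step 2: the worst competitor.* Let $0<\alpha\le\min(1,\mu/2)$ and
$$J(u)=F(u)+\tfrac12\|u-u_o\|^2_{\Sigma_s}-\tfrac\alpha2\|u-u_o\|^2 .$$
This functional is weakly lower semicontinuous on $U_{ad}$. It therefore has a minimizer $\hat u$, with state $\hat w$, among the feasible controls in the ball. Put $z=\hat u-u_o$ and $\tilde v=\hat w-w_o$. Inequality (4.1) follows once we show that $z=0$.

From $J(\hat u)\le F(u_o)\le F(\hat u)$ and (L1) we get
$$\|z\|_{\Sigma_s}\le\sqrt\alpha\,\|z\|,\qquad\|\tilde v\|_{\Sigma_s}\le C\sqrt\alpha\,\|z\|. \tag{4.5}$$
Take $\lambda,y,\nu$ as in (2.2), with $\lambda+|y|=1$. Let $\hat p$ be the adjoint state of $(\hat u,\lambda,y)$, so that $|\hat p|\le C$. With the characteristic function $\chi$ of $\Sigma_s$ we define
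$$\pi=\hat p-\lambda p_o,\qquad e=b_2(w_o)\pi+(b_2(\hat w)-b_2(w_o))\hat p,\qquad m=\lambda(\mu+\chi-\alpha)+\nu .$$
Then (2.2) reads
$$(\lambda d+e+mz)(u-\hat u)\ge0\quad\text{a.e., for all }u\in[u_1,u_2]. \tag{4.6}$$
We insert $u=u_o$ and use $dz\ge0$, which holds by (2.3). The result is
$$m|z|\le|e|\le C\min(1,|\pi|+|\tilde v|)\quad\text{on }\Sigma. \tag{4.7}$$
In particular $(1+\nu)\|z\|\le C$. Subtracting the boundary conditions gives
$$|\partial_n\tilde v|+|\partial_n\pi|\le C(|\tilde v|+|\pi|+|z|)\quad\text{on }\Sigma. \tag{4.8}$$

On the window $d=0$. At points of the window where $|z|<\varepsilon$, the control $\hat u$ lies strictly between its bounds, and (4.6) gives $e=-mz$. Where $|z|\ge\varepsilon$, we have $|e|\le C|z|/\varepsilon$. Since $|b_2(w_o)|\ge\varepsilon$, it follows that
$$|\pi|\le C\big((1+\nu)|z|+|\tilde v|\big)\quad\text{on the window.}$$
Together with (4.5) and (4.8), this shows
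$$\|\pi\|_{O_s}+\|\partial_n\pi\|_{O_s}\le C\sqrt\alpha\,(1+\nu)\|z\|. \tag{4.9}$$

*Step 3: a lower bound for $\lambda$.* We have $|\pi|\le C$ and $(1+\nu)\|z\|\le C$. Thus lemma 2 and (4.9) give $\|\pi(0)\|_\omega\le e^{C/s}\alpha^{\theta/2}$. Applying (4.3) to $\hat p=\pi+\lambda p_o$, we find
$$1=\lambda+|y|\le C\lambda+e^{C_1/s}\alpha^{\theta/2}.$$
We require the last term to be at most $1/2$. Then $\lambda\ge c>0$.

*Step 4: proof of (4.1).* Now $m\ge c(1+\nu)$. Put $v=\lambda\tilde v$ and $\eta=y-\lambda y_o$. By (4.7),
$$(1+\nu)|z|\le C(|v|+|\pi|)\quad\text{on }\Sigma. \tag{4.10}$$
Hence (4.8) and the adjoint equations show that $(v,\pi,\eta)\in\mathcal S(C)$. Moreover, the right hand side of (4.9) is at most $C\sqrt\alpha\,\mathcal N$. Theorem 2 and lemma 2 yield
$$\mathcal N\le C\|\pi(0)\|_\omega\le e^{C_2/s}\alpha^{\theta/2}\mathcal N .$$
We require this factor, too, to be at most $1/2$. Then $\mathcal N=0$, and $z=0$ by (4.10). Since $s\le T$, all requirements are met by $\alpha=e^{-C_0/s}$ with $C_0$ sufficiently large.

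*Step 5: proof of (4.2).* First let $z\in\mathcal C$ be such that $u_o+hz\in U_{ad}$ for small $h>0$. By (4.4) and the implicit function theorem there is $\eta(h)=O(h^2)$ such that $u_h=u_o+hz+E\eta(h)$ satisfies
$$G(u_h)=G(u_o)+hG'(u_o)z .$$
By (1.2), $u_h$ is feasible for small $h$. Furthermore, $y_o\cdot G(u_h)=y_o\cdot G(u_o)$ and $d(u_h-u_o)=0$. From (4.1) and Taylor's formula for $J+y_o\cdot G$,
$$0\le J(u_h)-J(u_o)=\tfrac{h^2}2\big(Q(z)+\|z\|^2_{\Sigma_s}-\alpha\|z\|^2\big)+o(h^2).$$

For general $z\in\mathcal C$, put $z_j=z$ where $|z|\le j$ and $u_o\in\{u_1,u_2\}\cup[u_1+1/j,u_2-1/j]$, and put $z_j=0$ elsewhere. The functions $z_j+EG'(u_o)(z-z_j)$ are of the kind just treated and converge to $z$ in $L_2(\Sigma)$. #

Let $(P_\tau)$ be the problem on $(\tau,T)$ with initial state $w_o(\tau)$ and with those state constraints for which $t_i>\tau$. Its feasible controls correspond to the feasible controls of (P) which equal $u_o$ before $\tau$.

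**Corollary:** Assume (A1), (A2) and $\mu>0$. Let $u_o$ be optimal for (P) in the ball $\|u-u_o\|\le R$, with a window $(s_0,s_0+\ell)\times\gamma$. Let $s_0<\tau<T$, $s=\min(\tau-s_0,\ell)$ and $\alpha=e^{-C_0/s}$, where $C_0$ may now depend also on $s_0$. Then, as a solution of $(P_\tau)$, $u_o$ has a Lagrange multiplier for which $Q(z)\ge\alpha\|z\|^2$ on the critical cone. The growth estimate (1.3) holds for all feasible controls of $(P_\tau)$ in the ball. If $u_o$ solves (P) globally, it is the only global solution of $(P_\tau)$.

*Proof:* Apply theorem 3 to $(P_{s_0})$. The restriction of the adjoint state to $(\tau,T)$ belongs to a Lagrange multiplier of $(P_\tau)$. Extend the controls of $(P_\tau)$ by $u_o$ and its critical directions by zero. Then the additional terms in (4.1) and (4.2) vanish. In the global case take $R\ge\operatorname{diam}U_{ad}$. #

**Remarks:**

(i) Let $b_2$ be continuous, and let $u_o$ have a Lagrange multiplier, as every local solution does for $k=0$. By (2.3), $u_o$ is the projection of $-b_2(w_o)p_o/\mu$ onto $[u_1,u_2]$, so it is continuous between the $t_i$. Hence there is a window before $\tau$ unless, at almost every point of $\Sigma_\tau$, either $u_o$ is at a bound or $b_2(w_o)=0$.

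(ii) A window can sometimes be read off from the data. Take the radiation law $b=u-x|x|^3$ with $|u|\le1$, $|\varphi|\le1$ and $k=0$. The maximum principle gives $|w|\le1$ and $|p_o(t)|\le e^{t-T}(1+\|q\|_\infty)$. If $\mu e^T>1+\|q\|_\infty$, all local solutions share a window $(0,\ell)\times\Gamma$. The corollary then applies to all of them, for every $\tau>0$, with one constant $C_0$.

(iii) The condition (SOC) of /9/ is posed on the whole linearizing cone. We assert coercivity only on the critical cone. The growth estimate which /9/ derives from (SOC) is obtained in full for $(P_\tau)$, since $\|w-w_o\|\le C\|u-u_o\|$.

## 5. Second order conditions on the whole time interval

The additional term in (4.1) cannot be omitted, even with a smaller $\alpha>0$.

**Example:** Take $k=0$, $\mu=1$, $q=1$, $\varphi=0$, $|u|\le2$, $u_o=e^{t-T}$, and
$$b=u-e^{t-T}+a(1-\cos x),\qquad a\ge0 .$$
Then $w_o=0$, and every set $(0,\ell)\times\Gamma$ with $\ell<T$ is a window. Integrating the state equation over $D$ gives
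$$F(u)-F(u_o)=\tfrac12\|w(T)\|_D^2+\tfrac12\|u-u_o\|^2-a\int_\Sigma e^{t-T}(1-\cos w). \tag{5.1}$$
Thus $u_o$ is globally optimal for $a=0$. The linearized state equation does not depend on $a$, so $Q$ takes negative values for large $a$. By continuity there is a largest $a=a^*$ for which $u_o$ is globally optimal.

By (L1), the $W$-norms of $w$ and $\partial w/\partial a$ are at most $C\|u-u_o\|$ for $a$ near $a^*$. Hence the $a$-derivative of (5.1) is bounded by $C\|u-u_o\|^2$. Quadratic growth on $U_{ad}$ at $a^*$ would therefore keep $u_o$ optimal beyond $a^*$. So this growth fails at $a^*$.

We may also prefix a time interval on which $b=0$. The failure then occurs for a problem $(P_\tau)$ with $\tau>0$. Thus the window cannot simply be omitted from the corollary.

For $k=0$ such failures are exceptional. Genericity of second order conditions in finite dimensions goes back to SPINGARN and ROCKAFELLAR /13/, and the use of Alexandrov's theorem for this purpose is familiar from convex analysis. The obstacle here is that a change of $q$ acts only through $w(T)$, which in general does not determine the control. Theorem 1 removes this obstacle. Let $\Pi_N$ be the orthogonal projection onto $H_N=\operatorname{span}\{e_1,\dots,e_N\}$.

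**Theorem 4:** Assume (A1), $\mu>0$ and $k=0$. No window is required.

(a) There are $N$ and $\alpha>0$, depending only on the data, with the following property. If $u_o$ minimizes $F$ over the $u\in U_{ad}$ with $\|u-u_o\|\le R$, then for all these $u$
$$F(u)-F(u_o)+\tfrac12\|\Pi_N(w(T)-w_o(T))\|_D^2\ge\tfrac\alpha2\|u-u_o\|^2. \tag{5.2}$$

(b) Let $q=q_0+\sum\xi_ja_je_j$, where $q_0\in L_\infty(D)$, $a_j>0$, $\sum a_j\|e_j\|_\infty<\infty$, and the $\xi_j$ are independent and uniformly distributed in $[-1,1]$. Then, almost surely, every $L_2$-local solution of (P) satisfies a local quadratic growth condition, and its form $Q$ is coercive on $\mathcal C$. Almost surely the global solution is unique.

*Proof:* (a) Suppose that for every large $N$, (5.2) with $\alpha=1/N$ fails for some $u_o$ and $R$. Minimize the difference of its two sides over the admissible controls in the ball. The minimizer $\hat u$ has $z=\hat u-u_o\ne0$. As in (4.5), $v=\hat w-w_o$ satisfies $\|\Pi_Nv(T)\|_D^2\le\|z\|^2/N$.

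In (2.2) we have $\lambda=1$. The adjoint state $\hat p$ of the new functional has the final value $\hat w(T)-q+\Pi_Nv(T)$. Thus $\pi=\hat p-p_o$ satisfies $\pi(T)=v(T)+\Pi_Nv(T)$. As in (4.7),
$$\tfrac\mu2|z|\le\big|b_2(\hat w)\pi+(b_2(\hat w)-b_2(w_o))p_o\big|\le C(|v|+|\pi|).$$
Moreover,
$$\partial_n\pi=b_x(\hat w,\hat u)\pi+\big(b_x(\hat w,\hat u)-b_x(w_o,u_o)\big)p_o .$$
Hence (3.1) holds with $M$ independent of $N$.

Divide $(v,\pi)$ by $\|v\|+\|\pi\|\ge c\|z\|$ and let $N\to\infty$, as in the proof of theorem 2. The limit is a non-zero pair which satisfies (3.1) and $v(T)=\pi(T)=0$. This contradicts theorem 1.

(b) Let $B$ run through the closed $L_2$-balls with rational radii and with centres in a countable dense subset of $U_{ad}$. Each function
$$V_B(q)=\min_{u\in U_{ad}\cap B}F(u)-\tfrac12\|q\|_D^2$$
is concave and Lipschitz on $L_2(D)$. By Alexandrov's theorem, a concave function on $R^N$ has a second order expansion almost everywhere. By Fubini's theorem the following Borel property of $q$ therefore holds almost surely: for all $B$ and $N$ there is an $L$ such that
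$$V_B(q+h)+V_B(q-h)-2V_B(q)\ge-L\|h\|_D^2\quad\text{for all small }h\in H_N .$$

Fix such a $q$ and a local solution $u_o$, and take $N$ from (a). Choose $B$ inside the ball of optimality, with $u_o$ in its interior. For $u\in U_{ad}\cap B$, estimate $V_B(q+h)$ from above by means of $u$, and $V_B(q-h)$ by means of $u_o$. This gives
$$F(u)-F(u_o)\ge(h,w(T)-w_o(T))_D-L\|h\|_D^2 .$$
Take for $h$ a small fixed multiple of $\Pi_N(w(T)-w_o(T))$. Then the additional term in (5.2) is bounded by a multiple of $F(u)-F(u_o)$, and we obtain quadratic growth on $U_{ad}\cap B$.

Coercivity follows as in step 5, with $Y=\{0\}$. For a global solution take $B\supset U_{ad}$. #

## 6. Stability and approximation

The motive for second order conditions in /9/ was the convergence of approximate controls. For the restarted problems we can now give an error estimate without a second order hypothesis. We take $k=0$, perturb the initial state, and discretize the control. The state equation is not discretized.

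Let $u_o$ be a global solution of (P) with a window $(s_0,s_0+\ell)\times\gamma$, and let $\tau$ and $s$ be as in the corollary. Norms of controls now refer to $(\tau,T)\times\Gamma$. For $\xi\in C(\bar D)$ with $|\xi|\le1$, let $F^\xi$ be the functional of $(P_\tau)$ with the initial state $w_o(\tau)+\xi$. We assume that (A1) holds uniformly for these initial states. Let $P$ be either the identity or the averaging operator of a finite partition of $(\tau,T)\times\Gamma$.

**Theorem 5:** Under these assumptions, every global minimizer $u$ of $F^\xi$ on $PU_{ad}$ satisfies
$$\|u-u_o\|\le e^{C/s}\big(\|\xi\|_D+\|u_o-Pu_o\|+\|d-Pd\|\big),$$
with $C$ independent of $u_o$, $\xi$, $P$ and $\tau$.

*Proof:* The adjoint states are uniformly bounded. By (L1), the gradient $\mu u+b_2(w)p$ of $F^\xi$ is therefore Lipschitz in $(\xi,u)$ with respect to the $L_2$-norms. Since $PU_{ad}\subset U_{ad}$ and $F^\xi(u)\le F^\xi(Pu_o)$, the corollary gives
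$$\tfrac\alpha2\|u-u_o\|^2\le F^0(u)-F^0(u_o)\le F^0(Pu_o)-F^0(u_o)+C\|\xi\|_D\|u-Pu_o\| .$$
As $P$ is an orthogonal projection,
$$F^0(Pu_o)-F^0(u_o)\le\|d-Pd\|\,\|u_o-Pu_o\|+C\|u_o-Pu_o\|^2 .$$
Young's inequality completes the proof. #

For $P=\mathrm{id}$ this is a stability property of optimal feedback. If the state is disturbed by $\xi$ after a window and the remaining problem is solved again globally, every new optimal control lies within $O(\|\xi\|_D)$ of the old one.
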